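# VARIATIONAL INEQUALITIES GOVERNED BY UNIFORMLY PSEUDOMONOTONE OPERATORS: A CHARACTERIZATION OF THE UNDERLYING BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a nonempty closed convex subset of a real Banach space $X$, and let $F:C\to X^*$ be hemicontinuous and uniformly pseudomonotone, with a modulus that is superlinear at infinity. We determine the spaces $X$ in which every such variational inequality $VI(C,F)$ has a solution, necessarily unique. They are the spaces in which every bounded sequence whose alternating sums of length $2n$ are uniformly $o(n)$ has a weakly convergent subsequence. They include all weakly sequentially complete spaces, such as $L^1$. For moduli $\eta t^p$ with $p>3$, the exact condition is the same with $O(n^{1-2/p})$ in place of $o(n)$. For $1<p<3$, and so for strongly pseudomonotone operators, no condition on $X$ is needed. For $p=3$ we obtain a necessary condition and a slightly stronger sufficient one. Under the sufficient conditions, simplicial decomposition converges in norm if $F$ is continuous.

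**Key Words and Phrases:** Variational inequality, uniformly pseudomonotone, nonreflexive Banach space, weak compactness, spreading model, iterative algorithm.

**2020 Mathematics Subject Classification:** 47J20, 47H05, 46B10, 65K15.

## 1. Introduction and Preliminaries

Let $X$ be a real Banach space with dual $X^*$, let $C\subset X$ be nonempty, closed and convex, and let $F:C\to X^*$. We study the problem

$$VI(C,F):\qquad x^*\in C,\quad \langle Fx^*,x-x^*\rangle\ge0,\quad\forall\,x\in C.\tag{1.1}$$

He and Xu [13, Theorem 2.1] proved that (1.1) has a unique solution when $X$ is a Hilbert space and $F$ is boundedly Lipschitzian and $\eta$-strongly monotone. They also showed that $\|x^*-u\|\le\|Fu\|/\eta$ for all $u\in C$. Self-adaptive algorithms for this setting followed in [20, 12].

We call $F$ *hemicontinuous* if $t\mapsto\langle F(x+t(y-x)),y-x\rangle$ is continuous on $[0,1]$ for all $x,y\in C$. A *modulus* is a nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ that vanishes only at $0$ and satisfies $\varphi(t)/t\to\infty$ as $t\to\infty$. The operator $F$ is *uniformly monotone* with modulus $\varphi$ if

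$$\langle Fx-Fy,x-y\rangle\ge\varphi(\|x-y\|),\quad\forall\,x,y\in C.\tag{1.2}$$

It is *uniformly pseudomonotone* with modulus $\varphi$ if, for all $x,y\in C$,

$$\langle Fx,y-x\rangle\ge0\quad\Longrightarrow\quad\langle Fy,y-x\rangle\ge\varphi(\|x-y\|).\tag{1.3}$$

Clearly (1.2) implies (1.3). The choice $\varphi(t)=\eta t^2$ gives strong monotonicity and strong pseudomonotonicity.

In reflexive spaces the Lipschitz condition of [13] is not needed for existence. This follows from the work of Browder [5] and of Hartman and Stampacchia [11]. For pseudomonotone operators see Yao [21], and for strongly pseudomonotone ones see Kim, Vuong and Khanh [15]. The underlying principle is the following.

**Lemma 1.1.** (cf. [21]) *Let $K\subset X$ be nonempty, weakly compact and convex, and let $F:K\to X^*$ be hemicontinuous and satisfy (1.3). Then some $x\in K$ satisfies $\langle Fy,y-x\rangle\ge0$ for all $y\in K$, and every such $x$ solves $VI(K,F)$.*

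*Proof.* The sets $M(y)=\{x\in K:\langle Fy,y-x\rangle\ge0\}$ are weakly compact. If $x$ is a convex combination of $y_1,\dots,y_n\in K$, then $\langle Fx,y_i-x\rangle\ge0$ for some $i$, and so $x\in M(y_i)$. By Fan's KKM lemma [8], the sets $M(y)$ have a common point $x$. Replacing $y$ by $x+t(y-x)$ and letting $t\downarrow0$ gives the last assertion. □

The existence theorems for nonreflexive spaces that we know of retain an assumption of weak or weak* compactness; see, for instance, [4]. Gossez [9] showed that a coercive monotone operator need not be surjective in such a space. The purpose of this paper is to find the spaces in which (1.3) alone guarantees a solution.

For a sequence $y=\{y_m\}$, put $\sigma_0(y)=0$ and

$$\sigma_n(y)=\sup\Big\{\Big\|\sum_{l=1}^{2n}(-1)^ly_{m_l}\Big\|:\ m_1<\dots<m_{2n}\Big\}.$$

For $0<\beta<1$, consider the following properties of $X$.

- $(A)$: every bounded sequence $y$ with $\sigma_n(y)=o(n)$ has a weakly convergent subsequence.
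- $(A_\beta)$: every bounded sequence $y$ with $\sigma_n(y)=O(n^\beta)$ has a weakly convergent subsequence.

We prove that $(A)$ is necessary and sufficient for the solvability of all hemicontinuous, uniformly pseudomonotone problems in $X$. For the moduli $\eta t^p$ with $p>3$, the necessary and sufficient condition is $(A_{1-2/p})$. For $1<p<3$ every Banach space qualifies. At $p=3$ we do not obtain an exact characterization. Sufficiency is proved in Section 2, an algorithm is given in Section 3, and necessity is proved in Section 4.

The closest earlier result outside variational inequalities concerns gradients: a bounded closed convex set that supports a bounded uniformly convex function is super weakly compact (see Grelier and Raja [10]). Our operators have no potential, and Section 4 shows that the analogous statement fails even for bounded uniformly monotone operators.

We use the spreading models of Brunel and Sucheston [6] and the alternating-sum dichotomy of Beauzamy [3]. The averaging over a cube in Lemma 2.3 was suggested by Ball's Markov cotype [2]; see [18] for a recent link between Markov type and superreflexivity. Lemma 2.5 adapts the first-order test for pseudomonotonicity of Crouzeix and Ferland [7].

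We need three lemmas on sequences. The first goes back to James [14].

**Lemma 1.2.** *A bounded sequence with no weakly convergent subsequence has a subsequence $\{x_n\}$ for which there is a bounded sequence $\{g_m\}\subset X^*$ with*

$$g_m(x_n)=1\quad(n\ge m),\qquad g_m(x_n)=0\quad(n<m).\tag{1.4}$$

*No sequence of convex combinations of successive blocks of $\{x_n\}$ has a weakly convergent subsequence.*

*Proof.* By the Eberlein–Šmulian theorem, the sequence has a weak* cluster point $x^{**}\in X^{**}$ with $d=\operatorname{dist}(x^{**},X)>0$. Given $x_1,\dots,x_{m-1}$, choose $f_m\in X^*$ vanishing on them, with $\|f_m\|\le2/d$ and $x^{**}(f_m)=1$. Then choose a later term $x_m$ with $|f_i(x_m)-1|\le2^{-m-2}$ for $i\le m$.

For a finite sum $z=\sum a_nx_n$, put $T=\max_m|\sum_{n\ge m}a_n|$. Since $|a_n|\le2T$, we have $|f_m(z)-\sum_{n\ge m}a_n|\le T/2$. Hence $T\le4\|z\|/d$, and the Hahn–Banach theorem supplies the $g_m$.

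These functionals tend to $0$ pointwise on the closed span of $\{x_n\}$. A weak limit $y$ of convex blocks would lie in this span and satisfy $g_m(y)=1$ for all $m$, which is impossible. □

**Lemma 1.3.** *Let $y=\{y_i\}$ be a bounded sequence in a seminormed space. Let $a$ be a finitely supported real sequence with sum $0$ and partial sums $S_j$. For $\lambda>0$, let $n_\pm(\lambda)$ be the number of maximal intervals of integers $j$ on which $\pm S_j>\lambda$. Then*

$$\Big\|\sum a_iy_i\Big\|\le\int_0^\infty\big(\sigma_{n_+(\lambda)}(y)+\sigma_{n_-(\lambda)}(y)\big)\,d\lambda,\qquad\int_0^\infty(n_++n_-)\,d\lambda=\tfrac12\|a\|_1.\tag{1.5}$$

*If $\sigma_n(y)=o(n)$, then for each $\delta>0$ there is $L_\delta$, independent of $a$, such that*

$$\Big\|\sum a_iy_i\Big\|\le L_\delta\max_j|S_j|+\delta\|a\|_1.\tag{1.6}$$

*Proof.* Summation by parts gives

$$\sum a_iy_i=\sum_jS_j(y_j-y_{j+1})=\int_0^\infty\Big(\sum_{S_j>\lambda}(y_j-y_{j+1})-\sum_{S_j<-\lambda}(y_j-y_{j+1})\Big)d\lambda.$$

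The inner sums telescope to alternating sums of $2n_\pm(\lambda)$ terms, which proves the inequality in (1.5). The identity follows by counting crossings of the levels $\pm\lambda$. For (1.6), insert the bound $\sigma_n(y)\le\text{const}+\delta n$ and note that the integrand vanishes for $\lambda\ge\max|S_j|$. □

**Lemma 1.4.** *Let $\|y_m\|\le R$, and suppose that*

$$\limsup_{m_1\to\infty,\ m_1<\dots<m_{2n}}\Big\|\sum_{l=1}^{2n}(-1)^ly_{m_l}\Big\|\le b_n\quad\text{for every } n.$$

*Then some subsequence $z$ satisfies $\sigma_n(z)\le1+\max_{k\le n}b_k+2R\lceil\log_2n\rceil$ for all $n$.*

*Proof.* Choose $z_j$ so far out that, for $k\le2^j$, every alternating sum of $2k$ terms beginning at $z_j$ or later has norm at most $b_k+1$. From an alternating sum of $2n$ terms of $z$, remove the first $\lceil\log_2n\rceil$ pairs. What remains begins at an index $j$ with $n\le2^j$. □

The following notation is used throughout.

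- $\rightharpoonup$ and $\to$ denote weak and norm convergence.
- $S(u,r)$ is the closed ball with center $u$ and radius $r$, and $C_r=C\cap S(u,r)$.
- $\{e_i\}$ are the unit vectors in the space of finitely supported real sequences.

## 2. Existence and Uniqueness

Our main theorem assumes no Lipschitz condition, no boundedness of $F$, no reflexivity and no compactness.

**Theorem 2.1.** *Let $C$ be a nonempty closed convex subset of a real Banach space $X$. Let $F:C\to X^*$ be hemicontinuous and uniformly pseudomonotone with modulus $\varphi$. Assume one of the following.*

(a) *$X$ has property $(A)$.*

(b) *$\varphi(t)=\eta t^p$ with $\eta>0$ and $p\ge3$, and $X$ has property $(A_{1-2/p})$.*

(c) *$\varphi(t)=\eta t^p$ with $\eta>0$ and $1<p<3$.*

*Then every bounded closed convex subset of $C$ is weakly compact, and $VI(C,F)$ has a unique solution $x^*$. Moreover,*

$$\varphi(\|x^*-u\|)\le\|Fu\|\,\|x^*-u\|,\quad\forall\,u\in C.\tag{2.1}$$

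Case (c) with $p=2$ contains [13, Theorem 2.1], including its estimate.

The work lies in the compactness assertion. Fix a nonempty bounded closed convex set $K\subset C$, and put $R=\sup_{x\in K}\|x\|$. We first replace $F$ by a bounded operator.

**Lemma 2.2.** *There are $M,\tau>0$ and $G:K\to X^*$ with $\|Gx\|\le M$ such that, for $\psi(t)=\varphi(\tau t/4)$ and all $x,y\in K$,*

$$\langle Gx,y-x\rangle>0\quad\Longrightarrow\quad\langle Gy,y-x\rangle\ge\psi(\|x-y\|),\tag{2.2}$$

$$\max\{\langle Gx,x-y\rangle,\langle Gy,y-x\rangle\}\ge\psi(\|x-y\|).\tag{2.3}$$

*Proof.* Let $z$ be the midpoint of $x,y\in C$. One of $\langle Fz,x-z\rangle$ and $\langle Fz,y-z\rangle$ is nonnegative, so (1.3) gives

$$\max\{\langle Fx,x-y\rangle,\langle Fy,y-x\rangle\}\ge2\varphi(\|x-y\|/2).\tag{2.4}$$

By Baire's theorem, for some $M>0$ the closure of $E=\{x\in C:\|Fx\|\le M\}$ contains a relative neighborhood in $C$ of a point $x_0$. Choose $\tau\in(0,1]$ so that $x_0+\tau(K-x_0)$ lies in this neighborhood. For $x\in K$, take $z_n(x)\in E$ with $z_n(x)\to x_0+\tau(x-x_0)$.

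Fix a free ultrafilter $\mathcal U$ on $\mathbb N$, and let $Gx$ be the weak* limit of $\tau Fz_n(x)$ along $\mathcal U$. Then

$$\langle Gx,y-x\rangle=\lim_{\mathcal U}\langle Fz_n(x),z_n(y)-z_n(x)\rangle.$$

Also $\|z_n(x)-z_n(y)\|\ge\tau\|x-y\|/2$ for large $n$. Thus (2.2) and (2.3) follow from (1.3) and (2.4). □

From here until the contradiction in the proof of Theorem 2.1, **suppose that $K$ is not weakly compact**. By Lemma 1.2, there is a sequence $\{x_n\}\subset K$ satisfying (1.4), with $\|g_m\|\le1/\theta$ for some $\theta>0$.

For a set of indices $A=\{a_1<\dots<a_N\}$, put $x_A=N^{-1}\sum_ix_{a_i}$. By Ramsey's theorem and a diagonal argument, we may pass to a subsequence for which all the following limits exist:

$$|||c|||=\lim_{n_1\to\infty,\ n_1<\dots<n_q}\Big\|\sum_{i=1}^qc_ix_{n_i}\Big\|,\qquad v_i^N=\lim_{a_1\to\infty,\ |A|=N}\langle Gx_A,x_{a_i}\rangle.\tag{2.5}$$

Here $c$ is any finite real sequence; rational sequences suffice, by continuity. The seminorm $|||\cdot|||$ is unchanged when zeros are inserted in $c$, and

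$$\theta\max_m\Big|\sum_{i\ge m}c_i\Big|\le|||c|||\le R\|c\|_1.\tag{2.6}$$

**Lemma 2.3.** *We have $|||\sum_{l=1}^{2n}(-1)^le_l|||=o(n)$.*

*Proof.* We first show that

$$\inf\{|||c|||:\|c\|_1=1\}=0.\tag{2.7}$$

Given $\delta>0$, choose $d$ with $2MR/\sqrt d<\psi(\delta)$. For $\omega\in\Omega=\{-1,1\}^d$, define a probability on $\Omega$ by

$$\pi_\omega(\nu)=\prod_{i=1}^d\frac{1+\omega_i\nu_i/2}{2}.$$

Let $\omega^i$ be $\omega$ with its $i$th sign reversed. Then $\pi_\omega-\pi_{\omega^i}=\xi_i\pi_\omega$, where $\xi_i(\nu)=\omega_i\nu_i/(1+\omega_i\nu_i/2)$. Under $\pi_\omega$ the $\xi_i$ are independent, with mean $0$, variance $4/3$ and mean absolute value $1$. In particular, $\|\pi_\omega-\pi_{\omega^i}\|_1=1$.

Take any points $z_\nu\in K$, $\nu\in\Omega$, and put $y_\omega=\sum_\nu\pi_\omega(\nu)z_\nu$. Bessel's inequality in $L^2(\pi_\omega)$, applied to $\nu\mapsto\langle Gy_\omega,z_\nu\rangle$, gives

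$$\sum_{i=1}^d\langle Gy_\omega,y_\omega-y_{\omega^i}\rangle^2\le\tfrac43M^2R^2.$$

Sum over $\omega$. Each of the $d2^{d-1}$ edges of the cube contributes two terms, so on some edge both terms are at most $8M^2R^2/(3d)$. On that edge, (2.3) yields $\|y_\omega-y_{\omega^i}\|<\delta$. Now let the $z_\nu$ be $2^d$ consecutive terms of $\{x_n\}$, arbitrarily far out. Since there are finitely many edges, $|||\pi_\omega-\pi_{\omega^i}|||\le\delta$ for one of them. This proves (2.7).

Suppose that $|||\sum_{l=1}^{2n}(-1)^le_l|||\ge2\kappa n$ for some $\kappa>0$ and infinitely many $n$. For such an $n$, take a linear functional $f$ with $|f|\le|||\cdot|||$ that norms this sum. At least $\kappa n/(2R)$ indices $l$ satisfy $f(e_{2l})-f(e_{2l-1})\ge\kappa$.

Given $c\in\mathbb R^q$, take $n$ so large that there are $q$ such indices $l_1<\dots<l_q$. Form $c'$ by placing $c_i$ at position $2l_i$ if $c_i\ge0$, and at $2l_i-1$ otherwise. Form $c''$ by making the opposite choices. Then

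$$\kappa\|c\|_1\le f(c')-f(c'')\le2|||c|||,$$

which contradicts (2.7). □

Consequently, (1.6) holds for $\{e_i\}$ and the seminorm $|||\cdot|||$. This allows us to describe $G$ on long averages by one function of a real variable.

Let $W_N$ equal $v_i^N$ on $((i-1)/N,i/N]$. Since $|W_N|\le MR$, there is an infinite set $\mathcal N$ of factorials along which $W_N$ converges weak* to some $W\in L^\infty(0,1)$.

Call a function $D$ on $[0,1]$ *admissible* if it is $\frac12$-Lipschitzian and has compact support in $(0,1)$. For such $D$, put

$$T_ND=\sum_{i=1}^N\Big(D\big(\tfrac iN\big)-D\big(\tfrac{i-1}N\big)\Big)e_i,\qquad\zeta(D)=\liminf_{N\in\mathcal N}|||T_ND|||,$$

$$\ell(D)=\int_0^1WD'\,ds,\qquad\Lambda(D)=\int_0^1\big(W(s+D(s))-W(s)\big)\,ds.$$

By (2.6), $\zeta(D)\ge\theta\|D\|_\infty$.

**Lemma 2.4.** *Let $D\ne0$ be admissible. Then:*

(i) *$\max\{|\ell(D)|,|\Lambda(D)|\}\ge\psi(t)$ for all $0<t<\zeta(D)$;*

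(ii) *if $\ell(D)=0$, then $\Lambda(D)\le0$.*

*Proof.* The map $\gamma(s)=s+D(s)$ is an increasing homeomorphism of $[0,1]$ with $\frac12\le\gamma'\le\frac32$ almost everywhere. For $N\in\mathcal N$, take disjoint sets $A=\{a_1<\dots<a_N\}$ and $B=\{b_1<\dots<b_N\}$ such that

$$a_i<b_j\iff\gamma(i/N)\le j/N.$$

If an initial segment of $A\cup B$ contains $i$ points of $A$ and $j$ points of $B$, then $|j/N-\gamma(i/N)|\le3/(2N)$. Hence also $|i/N-\gamma^{-1}(j/N)|\le3/N$. Consider

$$z=x_B-\sum_i\Big(\gamma\big(\tfrac iN\big)-\gamma\big(\tfrac{i-1}N\big)\Big)x_{a_i},\qquad z'=x_A-\sum_j\Big(\gamma^{-1}\big(\tfrac jN\big)-\gamma^{-1}\big(\tfrac{j-1}N\big)\Big)x_{b_j}.$$

Their coefficient sequences have sum $0$, $\ell^1$-norm $2$, and partial sums bounded by $3/N$. By (1.6), the seminorms $|||\cdot|||$ of these sequences tend to $0$ as $N\to\infty$.

Choose $A\cup B$ so far out that the finitely many limits (2.5) used here are attained to within $1/N$. Then $\|z\|,\|z'\|\to0$. Since $G$ is bounded, we obtain along $\mathcal N$

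$$\begin{aligned}
\langle Gx_A,x_B-x_A\rangle&=\int_0^1W_ND'\,ds+o(1)\to\ell(D),\\
\langle Gx_B,x_A-x_B\rangle&=\int_0^1W_N\big((\gamma^{-1})'-1\big)\,ds+o(1)\to\Lambda(D),\\
\|x_B-x_A\|&=|||T_ND|||+o(1).
\end{aligned}$$

Thus (i) follows from (2.3). If $\Lambda(D)>0$, then (2.2) gives $-\ell(D)\ge\psi(\zeta(D)/2)>0$, which proves (ii). □

**Lemma 2.5.** *On one of the intervals $(0,\frac12)$ and $(\frac12,1)$, the function $W$ agrees almost everywhere with a concave function.*

*Proof.* For $D\in C_c^\infty(0,1)$, put $Q(D)=\int W\,(D^2)''\,ds$. For small $t$, the function $tD$ is admissible, and the inverse of $s\mapsto s+tD(s)$ is $s-tD+t^2DD'+O(t^3)$ in $C^1$. A change of variables therefore gives

$$\Lambda(tD)=-t\,\ell(D)+\tfrac12t^2Q(D)+O(t^3).$$

By Lemma 2.4(ii), $Q\le0$ on the kernel of the linear functional $\ell$.

Suppose $Q(D_1)>0$ and $Q(D_2)>0$, where $D_1$ and $D_2$ are supported in the two different intervals. Then $Q$ is positive definite on their span, which contains a nonzero element of $\ker\ell$. This is impossible, so $Q\le0$ on $C_c^\infty(J)$ for one of the intervals $J$.

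Taking for $D^2$ the translates of a mollifier, we see that the mollifications of $W$ are concave on any given compact subinterval of $J$ once the mollifier is narrow enough. They converge to $W$ almost everywhere, and the lemma follows. □

*Proof of Theorem 2.1.* We first reach a contradiction in each of the three cases.

In case (a), Lemmas 2.3 and 1.4 give a subsequence $z$ of $\{x_n\}$ with $\sigma_n(z)=o(n)$. By Lemma 1.2 it has no weakly convergent subsequence, contrary to $(A)$.

In cases (b) and (c), we have $\psi(t)=\eta_0t^p$ for some $\eta_0>0$. Modify $W$ on a null set so that it is concave on $J$; this does not change $\ell$ or $\Lambda$. Let $\mu=-W''$, a nonnegative Radon measure on $J$. Fix an interval $[a,a+h]\subset J$ with rational endpoints and $h>0$, and put $\mu_0=\mu([a,a+h])$.

Let $n\ge1$, and let $b$ and $\varepsilon>0$ be rational numbers with

$$I=[b-\varepsilon,\,b+(4n+1)\varepsilon]\subset[a,a+h].$$

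Define $D$ to be zero outside $[b,b+4n\varepsilon]$. Inside, let it consist of $n$ periods of length $4\varepsilon$, each with slopes $\frac12,-\frac12,\frac12$ on successive intervals of lengths $\varepsilon,2\varepsilon,\varepsilon$. Then $\|D\|_\infty=\varepsilon/2$. The primitive $P(s)=\int_0^sD$ is supported in $I$ and satisfies $0\le P\le\varepsilon^2/2$. Hence

$$|\ell(D)|=\Big|\int W'D\,ds\Big|=\int P\,d\mu\le\tfrac12\varepsilon^2\mu(I).$$

For almost every $s$ in the support of $D$,

$$|W(s+D(s))-W(s)-W'(s)D(s)|\le\tfrac\varepsilon2\,\mu\big([s-\tfrac\varepsilon2,s+\tfrac\varepsilon2]\big).$$

Integration gives $|\Lambda(D)|\le\varepsilon^2\mu(I)$. By Lemma 2.4(i),

$$\eta_0\,\zeta(D)^p\le\varepsilon^2\mu(I).\tag{2.8}$$

In case (c), take $n=1$ and divide $[a,a+h]$ into $q$ closed intervals of length $6\varepsilon=h/q$. One of them, which we take as $I$, has $\mu(I)\le2\mu_0/q$. Then (2.8) gives

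$$\eta_0(\theta\varepsilon/2)^p\le12\mu_0\varepsilon^3/h.$$

This is false for large $q$, because $p<3$.

In case (b), take $I=[a,a+h]$ and $\varepsilon=h/(4n+2)$. Put

$$s(n,k)=\Big|\Big|\Big|\sum_{l=1}^{2n}(-1)^l\,\frac1k\sum_{i=(l-1)k+1}^{lk}e_i\Big|\Big|\Big|.$$

For large $N\in\mathcal N$, all corners of $D$ are multiples of $1/N$. With $k=2\varepsilon N$, the sequence $T_ND$ consists of $2n-1$ constant blocks of length $k$ with alternating sums $\mp\varepsilon$, and two end blocks of $\ell^1$-norm $\varepsilon/2$ each. Thus

$$|||T_ND|||\ge\varepsilon\,(s(n,k)-2R).$$

By (2.8), for each $n$ there is $k_n$ such that

$$s(n,k_n)\le2R+1+(\mu_0/\eta_0)^{1/p}\varepsilon^{2/p-1}\le Ln^{1-2/p},$$

with $L$ independent of $n$.

Choose successive sets of indices $B_1<B_2<\cdots$ with $|B_m|=m$, and put $y_m=x_{B_m}$. For $m\ge k_n$, the point $y_m$ is the mean of the $x_A$ over all $k_n$-element subsets $A$ of $B_m$. By convexity of the norm, Lemma 1.4 applies with $b_n=Ln^{1-2/p}$. It gives a subsequence $z$ of $\{y_m\}$ with $\sigma_n(z)=O(n^{1-2/p})$. By Lemma 1.2, $z$ has no weakly convergent subsequence, contrary to $(A_{1-2/p})$.

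Therefore $K$ is weakly compact in all cases.

Now fix $u\in C$, and choose $r>0$ such that

$$\varphi(t)>\|Fu\|\,t\quad\text{for all } t\ge r.\tag{2.9}$$

Since $C_r$ is weakly compact, Lemma 1.1 gives a solution $x^*$ of $VI(C_r,F)$. From $\langle Fx^*,u-x^*\rangle\ge0$ and (1.3) we get (2.1) for this $u$, and so $\|x^*-u\|<r$. For any $x\in C$, the point $x^*+t(x-x^*)$ then lies in $C_r$ for small $t>0$. Hence $x^*$ solves $VI(C,F)$, and (2.1) follows for every $u\in C$.

If $\tilde x$ is another solution, then (1.3) gives $\varphi(\|\tilde x-x^*\|)\le\langle F\tilde x,\tilde x-x^*\rangle\le0$. Thus $\tilde x=x^*$. □

**Remark 2.6.** If $C$ has an interior point, the hypotheses of Theorem 2.1 force $X$ to be reflexive. The new cases therefore concern sets with empty interior, such as closed convex sets of probability densities in $L^1$.

## 3. An iterative algorithm

Metric projections need not exist in the spaces considered here. We use instead simplicial decomposition (see Lawphongpanich and Hearn [16]), which requires linear minimization and finite-dimensional subproblems.

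Fix $u\in C$ and $r$ satisfying (2.9). Starting from $P_0=\{u\}$, define

$$\begin{cases}x_n\text{ is the solution of }VI(P_n,F),\\ y_n\text{ minimizes }\langle Fx_n,\cdot\rangle\text{ over }C_r,\\ P_{n+1}=\operatorname{co}(P_n\cup\{y_n\}).\end{cases}\tag{3.1}$$

Under the hypotheses of Theorem 2.1, $C_r$ is weakly compact, so every step is well defined.

**Theorem 3.1.** *Assume the hypotheses of Theorem 2.1, and let $F$ be norm-to-norm continuous. Then the sequence $\{x_n\}$ in (3.1) converges in norm to the solution $x^*$ of $VI(C,F)$, and*

$$\varphi(\|x_n-x^*\|)\le\langle Fx_n,x_n-y_n\rangle\to0.\tag{3.2}$$

*Proof.* Let $P$ be the closure of $\bigcup_mP_m$, and let $\bar x$ be the unique solution of $VI(P,F)$. For $y\in P_m$ and $n\ge m$, (1.3) gives

$$\varphi(\|y-x_n\|)\le\langle Fy,y-x_n\rangle.\tag{3.3}$$

Every weak cluster point $z$ of $\{x_n\}$ thus satisfies $\langle Fy,y-z\rangle\ge0$ on $\bigcup_mP_m$, and by continuity on $P$. Lemma 1.1 gives $z=\bar x$. Since $P$ is weakly compact, $x_n\rightharpoonup\bar x$.

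Given $\delta>0$, choose $y\in\bigcup_mP_m$ with $\|y-\bar x\|<\delta$ and $\langle Fy,y-\bar x\rangle<\varphi(\delta)$. By (3.3), $\|y-x_n\|<\delta$ for large $n$. Hence $x_n\to\bar x$. As $y_n\in P$,

$$0\le\langle Fx_n,x_n-y_n\rangle=\langle F\bar x,\bar x-y_n\rangle+o(1)\le o(1).$$

Finally, $x^*\in C_r$ and $\langle Fx^*,x_n-x^*\rangle\ge0$. So (1.3) and the choice of $y_n$ give

$$\varphi(\|x_n-x^*\|)\le\langle Fx_n,x_n-x^*\rangle\le\langle Fx_n,x_n-y_n\rangle.$$

This proves (3.2), and hence $x_n\to x^*$. □

## 4. Necessity of the conditions on the space

We now show that condition (a), and condition (b) for $p>3$, cannot be weakened, even for continuous monotone operators. The operator used is modeled on the flux of Burgers' equation, and (4.1) below is the usual energy identity for that flux.

**Theorem 4.1.** *If $X$ fails $(A)$, then there are a nonempty bounded closed convex set $C\subset X$ and a bounded, norm-to-norm continuous, uniformly monotone operator $F:C\to X^*$ such that $VI(C,F)$ has no solution. The modulus can be taken to be*

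(i) *$\eta t^p$, if $p>3$ and $X$ fails $(A_{1-2/p})$;*

(ii) *$\eta t^3$, if $X$ fails $(A_\beta)$ for some $\beta<1/3$.*

*Proof.* Let $y=\{y_n\}$ witness the failure of the relevant property. After passing to a subsequence, it satisfies (1.4) with $\|g_m\|\le L$. Let $C$ be its closed convex hull.

For $x\in C$, the numbers $g_m(x)$ decrease from $g_1(x)=1$ to $0$. Hence $a_n(x)=g_n(x)-g_{n+1}(x)$ defines a probability vector $a(x)$. Coordinatewise convergence of probability vectors to a probability vector implies convergence in $\ell^1$. It follows that $a:C\to\ell^1$ is continuous and that $x=\sum a_n(x)y_n$.

Extend $m\mapsto g_m$ to a piecewise affine map $s\mapsto g_s$ on $[1,\infty)$. For $x\in C$, the function $U_x(s)=1-g_s(x)$ increases continuously from $0$ to $1$. Define

$$Fx=-\int_1^\infty g_s\,d\big(U_x(s)^2\big).$$

Then $\|Fx\|\le L$, and

$$\|Fx-Fz\|\le L\operatorname{Var}(U_x^2-U_z^2)\le4L\|a(x)-a(z)\|_1.$$

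So $F$ is bounded and continuous. Since $U_{y_n}$ vanishes on $[1,n]$, every $x\in C$ satisfies

$$\langle Fx,y_n-x\rangle=\int(U_{y_n}-U_x)\,d(U_x^2)\to-\tfrac23.$$

Thus $VI(C,F)$ has no solution.

It remains to establish the modulus. For $x,z\in C$, put $\Delta=U_x-U_z$ and $V=U_x+U_z$. The function $\Delta$ vanishes at $1$ and at $\infty$, and $|d\Delta|\le dV$. Integration by parts gives

$$m(x,z):=\langle Fx-Fz,x-z\rangle=\int\Delta\,d(\Delta V)=\frac12\int\Delta^2\,dV\ge\frac12\int\Delta^2\,|d\Delta|\ge\frac13\|\Delta\|_\infty^3.\tag{4.1}$$

By continuity, it suffices to estimate $\|x-z\|$ when $a(x)$ and $a(z)$ are finitely supported. We apply Lemma 1.3 to $a(x)-a(z)$, whose partial sums are the values of $\Delta$ at the integers. Write $m=m(x,z)$.

From (1.6) and (4.1), $\|x-z\|\le L_\delta(3m)^{1/3}+2\delta$ for every $\delta>0$. Therefore

$$\varphi(t)=\inf\big(\{t^2\}\cup\{m(x,z):x,z\in C,\ \|x-z\|\ge t\}\big)$$

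is positive for $t>0$. It is a modulus for which (1.2) holds.

Suppose now that $\sigma_n(y)=O(n^\beta)$, and put $n(\lambda)=n_+(\lambda)+n_-(\lambda)$. Counting level crossings in (4.1) and using (1.5), we get

$$\int_0^\infty n\,d\lambda\le1,\qquad\int_0^\infty\lambda^2n\,d\lambda\le m,\qquad\|x-z\|\le c\int_0^{\|\Delta\|_\infty}n^\beta\,d\lambda.$$

Here and below, $c$ denotes constants independent of $x$ and $z$.

In case (i), $\beta=1-2/p>1/3$. For $x\ne z$, Hölder's inequality on $(0,\tau)$ and on $(\tau,\infty)$ gives

$$\int_0^\infty n^\beta\,d\lambda\le\tau^{1-\beta}+c\,m^\beta\tau^{1-3\beta}.$$

The choice $\tau=\sqrt m$ yields $\|x-z\|\le c\,m^{(1-\beta)/2}=c\,m^{1/p}$.

In case (ii), Hölder's inequality on $(0,\|\Delta\|_\infty)$ and (4.1) give

$$\|x-z\|\le c\,m^\beta\|\Delta\|_\infty^{1-3\beta}\le c\,m^{1/3}.\qquad\square$$

Theorems 2.1 and 4.1 together give the characterization.

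**Corollary 4.2.** *For a real Banach space $X$, the following are equivalent.*

(i) *$VI(C,F)$ has a unique solution whenever $C\subset X$ is nonempty, closed and convex, and $F$ is hemicontinuous and uniformly pseudomonotone.*

(ii) *$VI(C,F)$ has a solution whenever, in addition, $C$ is bounded and $F$ is bounded, continuous and uniformly monotone.*

(iii) *$X$ has property $(A)$.*

*For each $p>3$, the equivalence remains true if the moduli are restricted to $\eta t^p$, $\eta>0$, and $(A)$ is replaced by $(A_{1-2/p})$.*

We finish by applying the criterion to classical spaces.

**Example 4.3.** Every weakly sequentially complete space has $(A)$. Indeed, a bounded sequence with $\sigma_n=o(n)$ has no subsequence equivalent to the unit vector basis of $\ell^1$. By Rosenthal's theorem [19], it has a weakly Cauchy subsequence. Thus Corollary 4.2(i) holds in $\ell^1$ and $L^1$, for every modulus.

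A Banach lattice containing no copy of $c_0$ is weakly sequentially complete [17, Theorem 1.c.4]. On the other hand, the summing basis of $c_0$ has $\sigma_n=1$ and no weakly convergent subsequence. Hence a Banach lattice satisfies Corollary 4.2(i) if and only if it contains no copy of $c_0$.

**Example 4.4.** Let $1<q<3$, and let $J_q$ be the James space of null sequences with finite $q$-variation. Its unit vector basis is shrinking (see [1] for $q=2$; the proof is the same for other $q$). We claim that $J_q$ has $(A_\beta)$ exactly when $\beta<1/q$.

The vectors $y_n=e_1+\dots+e_n$ have no weakly convergent subsequence, and $\sigma_n(y)\le(2n)^{1/q}$. So $(A_\beta)$ fails for $\beta\ge1/q$.

Conversely, let $\{y_i\}$ be bounded, with no weakly convergent subsequence. We may assume that it converges coordinatewise to a sequence $x$. Since $x$ has finite $q$-variation, $x(j)$ has a limit $\rho$. Since the basis is shrinking, $\rho\ne0$. Passing to a subsequence, choose $j_1<j_2<\cdots$ inductively so that

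$$|x(j_l)-\rho|<\frac{|\rho|}{10},\qquad\sum_{i<l}|y_i(j_l)|<\frac{|\rho|}{10},\qquad|y_i(j_l)-x(j_l)|<\frac{|\rho|}{10\cdot2^{i}}\quad(i\ge l).$$

The values of $\sum_{i=1}^{2n}(-1)^iy_i$ at $j_1,\dots,j_{2n}$ then have consecutive differences of size at least $|\rho|/2$. Hence $\sigma_n(y)\ge\frac12|\rho|(2n-1)^{1/q}$, and the claim follows.

Consequently, for $p>1$, all hemicontinuous problems in $J_q$ that are uniformly pseudomonotone with a modulus $\eta t^p$ are solvable if and only if

$$p<\frac{2q}{q-1}.$$

In the classical James space $J_2$ the condition is $p<4$, and every number in $(3,\infty)$ is the threshold for one of the spaces $J_q$.

**Remark 4.5.** For $p=3$, property $(A_{1/3})$ is sufficient by Theorem 2.1, and $(A_\beta)$ for all $\beta<1/3$ is necessary by Theorem 4.1. We do not determine the exact condition at this exponent.
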